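# Sharp Overshoot Bounds for Distributed Consensus over Multipath Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scutari and Barbarossa proved that a sensor network with multipath links reaches consensus, for all finite delays, when its channels satisfy a frequency-domain condition that allows taps of both signs. We determine how large the running estimates can become before they converge. Let $\theta\ge2$ be the largest delay multiplied by the largest nodal coupling gain. Under their hypotheses, with real time-invariant taps and a network started from rest, the worst-case ratio between the estimates and the data has exact order $\theta\sqrt{\log\theta}$. The upper bound is independent of the number of nodes, the topology and the number of taps. The lower bound uses large networks with three taps per link. We also show that no network-independent bound exists for complex taps, however small the positive delay bound. Finally, we consider block fading with a changing graph. With the delay bound, the number of taps and the convergence rate of each block fixed, a coherence time linear in the number of nodes keeps the estimates bounded, and in general this order is necessary.

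## 1 Introduction

A consensus algorithm that runs directly over a shared radio medium inherits the taps of the channel as its weights, and some of these may be negative. Scutari and Barbarossa [1], extending their work with Pescosolido on flat fading [2], showed that consensus survives this. They require that each link have positive DC gain and that, at every receiver, the sum of the magnitude responses be largest at zero frequency. Convergence then holds for all finite delays. A related frequency-domain analysis appears in [3].

This result is asymptotic, and it leaves open the dynamic range that a node needs. With nonnegative taps, a maximum principle keeps every estimate below the largest datum in modulus. Such principles also give robustness to time variation [4], [5]. With signed taps there is no maximum principle, and the transient could conceivably grow with the size of the network.

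The available tools do not settle the matter. Criteria for size-independent stability, such as [6], [7], bound the coupling in the time domain, so they do not exploit cancellation between taps. The maximum-norm theory of signed convolution powers, due to Thomée [8] and refined in [9], [10], does exploit cancellation. It corresponds, however, to a chain of identical filters, and its constants depend on the filter. Resolvent bounds for delay equations [11] apply to any given network, but the direct resolvent estimate under the condition of [1] grows as $\sqrt t$ with time. The same growth is familiar for strongly Kreiss bounded operators [12]. We know of no earlier bound that is uniform over the networks of [1].

Our contributions are as follows: i) we prove that, for real time-invariant taps, the overshoot is at most a constant times $\theta\sqrt{\log\theta}$ on every network covered by [1], where $\theta\ge2$ bounds the gain-delay product; ii) we construct networks that attain this order, so the delay independence of [1] cannot be extended to the transient; iii) we show that the uniform bound fails for complex taps, and that under block fading the coherence time needed for boundedness can be proportional to the number of nodes.

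## 2 How to Measure the Transient of Consensus over Multipath Channels

Each of $N$ nodes holds a datum $g_i$ and runs the system of [1],

$$\dot x_i(t)=g_i+\frac K{c_i}\sum_{k\in\mathcal N_i}\sum_{l=1}^La_{ik}^{(l)}\big(x_k(t-\tau_{ik}^{(l)})-x_i(t)\big),\qquad t>0.\tag{1}$$

Here $\mathcal N_i$ is the set of nodes to which $i$ listens, and the running estimate of node $i$ is the derivative $\dot x_i(t)$. Paths of one link with equal delay are merged. We write $H_{ik}(s)=\sum_la_{ik}^{(l)}e^{-s\tau_{ik}^{(l)}}$ and $j=\sqrt{-1}$. A network is **$\theta$-admissible** if the following conditions hold.

**a1)** $K$ and the $c_i$ are positive, the taps are real and constant in time, and the digraph is quasi-strongly connected (QSC), meaning that some node reaches all the others.

**a2)** $H_{ik}(0)>0$ for $k\in\mathcal N_i$, and $\sum_k|H_{ik}(j\omega)|\le\sum_kH_{ik}(0)$ for every $i$ and every real $\omega$.

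**a3)** The nodal gains $d_i=(K/c_i)\sum_kH_{ik}(0)$ are at most $1$, and the delays lie in $[0,\theta]$.

Under a1) and a2), all estimates converge exponentially to a common value [1, Theorem 1]. Condition a3) only fixes the unit of time. In physical units, one may take $\theta=\tau_{\max}\max_id_i$.

Define the matrix $\mathbf P(s)$ by $P_{ik}=(K/c_i)H_{ik}$ for $k\ne i$ and $P_{ii}=1-d_i$. Then

$$\sum_kP_{ik}(0)=1,\qquad\sum_k|P_{ik}(s)|\le e^{\theta\max(0,-\operatorname{Re}s)}.\tag{2}$$

On the imaginary axis the inequality is a2). It extends to both half-planes by the Phragmén–Lindelöf principle, applied to $\sum_ku_kP_{ik}$ with $|u_k|=1$.

Let $\mathbf\Phi(t)$ be the fundamental matrix of (1), with Laplace transform

$$\hat{\mathbf\Phi}(s)=\big((s+1)\mathbf I-\mathbf P(s)\big)^{-1}.$$

If the initial functions vanish, then $\dot{\mathbf x}(t)=\mathbf\Phi(t)\mathbf g$. Throughout, $\|\cdot\|$ denotes the maximum norm of a vector or the maximum absolute row sum of a matrix.

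**Definition 1.** The *overshoot* of a network is $\sup_{t\ge0}\|\mathbf\Phi(t)\|$. It is the supremum of the estimates produced from rest by data with $|g_i|\le1$. We denote by $M(\theta)$ the supremum of the overshoot over all $\theta$-admissible networks, with any $N$ and $L$.

Nonzero initial functions are controlled by the same quantity, since

$$\mathbf x(t)=\mathbf\Phi(t)\mathbf x(0)+\int_0^{\min(t,\theta)}\mathbf\Phi(t-u)\mathbf b(u)\,du+\int_0^t\mathbf\Phi(u)\mathbf g\,du,\tag{3}$$

where $\mathbf b$ collects the terms of (1) that refer to negative times. Each coefficient of $P_{ik}$ is bounded by the mean of $|P_{ik}(j\omega)|$ over $\omega$. Hence $(K/c_i)\sum_{k,l}|a_{ik}^{(l)}|\le L$, and $\|\mathbf b(u)\|\le L\sup_{[-\theta,0]}\|\mathbf x\|$.

## 3 Matching Upper and Lower Bounds on the Overshoot

Our main result gives the order of $M(\theta)$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $\theta\ge2$,*

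$$c\,\theta\sqrt{\log\theta}\;\le\;M(\theta)\;\le\;C\,\theta\sqrt{\log\theta}.$$

*The lower bound holds already for strongly connected networks whose delays all belong to $\{0,\theta/2,\theta\}$.*

The next result shows that the taps must be real.

**Theorem 2.** *Fix any $\theta>0$. Allow complex taps, keeping the rest of a1)–a3), including real positive DC gains. Then the overshoot is unbounded, even over networks with three taps per link that reach consensus.*

To discuss time variation, say that a network has *rate $r$* if $p(s)=\det((s+1)\mathbf I-\mathbf P(s))$ has a simple zero at $0$ and no other zero in $\operatorname{Re}s>-r$. A *block-fading network with coherence time $T$* runs (1) with channels, and hence a graph, that may change only at multiples of $T$.

**Theorem 3.**

*(a) There is an absolute constant $r_0>0$ with the following property. For every sufficiently large $T$, some block-fading network with coherence time $T$ and $N\le7T$ nodes has unbounded estimates, for $\mathbf g=\mathbf 0$ and suitable constant initial functions. It alternates between two $16$-admissible networks of rate $r_0$, with at most three taps per link.*

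*(b) For all $\theta$, $L$ and $r>0$ there is a constant $C_*$ with the following property. If every block is $\theta$-admissible, has rate $r$ and has at most $L$ taps per link, and if $T\ge C_*N$, then the estimates are bounded for all data and all continuous initial functions. They tend to zero when $\mathbf g=\mathbf 0$.*

The three proofs are given in the Appendix.

**Remark 1 - Dynamic range:** With nonnegative taps the overshoot equals $1$. By Theorem 1, signed taps cost a factor that depends on the gain-delay product alone. Since $\theta$ is proportional to $K$, a designer can choose the gain and the dynamic range without knowing the size or the topology of the network. By (3), initial functions bounded by $1$ add at most $2L(1+L\theta)M(\theta)$ to the estimates.

**Remark 2 - Origin of the two factors:** By (2), the numbers $|P_{ik}(j\omega)|$ are the transition probabilities of a random walk, possibly killed, that depends on $\omega$. A network can therefore route different frequencies along different paths and add the outputs coherently. In the construction, a first stage separates about $\theta$ frequency bands. A second stage places spectral nulls at geometrically increasing distances from each band. Each of the roughly $\log\theta$ nulls supplies the same Fisher information about $\omega$, which refines the resolution by a factor $\sqrt{\log\theta}$.

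**Remark 3 - Coherence time:** Remark 1 of [1] proposes using the algorithm when the coherence time is well above the reciprocal of the convergence rate. Theorem 3 shows that, if the graph can change, this margin must in general be proportional to $N$. It is classical that switching among stable systems can be unstable [13]. Here the instability is due to the negative taps, since with nonnegative taps and $\mathbf g=\mathbf 0$ the states never leave their initial range.

## 4 An Explicit Example and Conclusion

Three nodes are enough to break the maximum principle. Put $z=e^{-8s}$ and

$$P_{12}=\frac{(7-z)^2}{100},\qquad P_{13}=\frac{(1+7z)^2}{100},\qquad P_{21}=P_{31}=1.\tag{4}$$

Since $|7-z|^2+|1+7z|^2=100$ for $|z|=1$, this network is $16$-admissible. Its characteristic function is

$$p(s)=(s+1)\big[(s+1)^2-\tfrac12(1+e^{-16s})\big].$$

The only zero of $p$ in the closed right half-plane is a simple one at $0$. Every right half-plane contains finitely many zeros, so the network has some rate $r_0\in(0,1)$. For $\mathbf g=\mathbf 0$ and $K=c_i=1$, differentiation shows that

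$$x_1+0.36\,x_2+0.64\,x_3+\sum_{k=2,3}\sum_la_{1k}^{(l)}\int_{t-\tau_{1k}^{(l)}}^tx_k(u)\,du$$

is constant. Constant initial functions therefore lead to the common limit $0.1x_1(0)-0.06x_2(0)+0.96x_3(0)$. In particular, the initial values $(1,0,1)$ lead to $1.06$. The proof of Theorem 3(a) repeats this amplification indefinitely.

In conclusion, for real time-invariant taps the condition of [1] controls the whole transient uniformly over networks, and the worst case grows as $\theta\sqrt{\log\theta}$. Our extremal networks are finite but very large, and we have not tried to minimize their size. We also leave open the exact order when each link separately satisfies $|H_{ik}(j\omega)|\le H_{ik}(0)$.

## 5 Appendix

Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line.

### Local delay compensation

The upper bound rests on two lemmas. The second assigns a nominal delay to each link, so that the row-sum bound survives in a disc that may extend into the left half-plane. Its first step is a form of the complex uniform convexity of $L^1$ [14].

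**Lemma 1.** *Let $f(s)=\sum_lf_le^{-s\tau_l}$ be a finite sum with $f_l\in\mathbb C$ and $\tau_l\in[0,1]$. For real $\omega_0$, let $d\nu=d\omega/[\pi(1+(\omega-\omega_0)^2)]$. Then*

$$|f'(s)|+|f''(s)|\le C\int|\operatorname{Re}f(j\omega)|\,d\nu\qquad\text{for }|s-j\omega_0|\le2.$$

**Proof.** By translation, assume $\omega_0=0$. Fix a smooth compactly supported $\chi$ equal to $1$ on $[0,1]$. For $m=1,2$, put $\psi(u)=(-u)^m\chi(u)e^{-su}$ for $u\ge0$ and $\psi(u)=0$ for $u<0$. This function is continuous, and its derivative has bounded variation, uniformly in $|s|\le2$. Hence $\psi(u)=\int\check\psi(\omega)e^{-j\omega u}d\omega$ with $|\check\psi(\omega)|\le C/(1+\omega^2)$. Since $\psi(-\tau_l)=0$,

$$2\int\check\psi(\omega)\operatorname{Re}f(j\omega)\,d\omega=\sum_l\big(f_l\psi(\tau_l)+\bar f_l\psi(-\tau_l)\big)=f^{(m)}(s).\qquad\blacksquare$$

**Lemma 2.** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $P_q$ be finitely many transfer functions with real taps and delays in $[0,1]$, such that $\sum_q|P_q(j\omega)|\le1$ for all real $\omega$. Let $s_0=\sigma+j\omega_0$ with $0<\sigma\le1$, and put*

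$$\Lambda=\log\big(e+|\omega_0|/\sqrt\sigma\big),\qquad\rho=c_0\sqrt{\sigma/\Lambda}.$$

*Then there are real numbers $\mu_q$ such that*

$$\sum_q|P_q(s_0+z)|\,e^{(\operatorname{Re}z-\lambda)\mu_q}\le1\qquad\text{for }|z|\le\rho,\ \ 0\le\lambda\le\rho.\tag{5}$$

**Proof.** Choose $|u_q|=1$ so that $f_q(z)=u_qP_q(s_0+z)$ satisfies $f_q(0)=A_q\ge0$. Write

$$b_q=f_q'(0)=\beta_q+j\gamma_q,\qquad F=\sum_qf_q,\qquad\eta=\frac{1-F(0)}\sigma\ge0.$$

We use the nonnegative, 2-Lipschitz function $D(w)=|w|-\operatorname{Re}w$.

*Step 1: bounds on derivatives.* The Poisson measure of $s_0$ on the imaginary axis is at least $\sigma\nu$. Hence

$$\int\Big(1-\operatorname{Re}\sum_qu_qP_q(j\omega)\Big)d\nu\le\eta.$$

It follows that the numbers $\eta_q=\int D(u_qP_q(j\omega))\,d\nu$ satisfy $\sum_q\eta_q\le\eta$. It also follows, by Lemma 1, that $|F''(z)|\le C\eta$ for $|z|\le1$. Since $\operatorname{Re}F\le1$ at $z=\sqrt\sigma$ and $z=\pm j\sqrt\sigma$, Taylor's formula gives

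$$\sum_q\beta_q\le C\eta\sqrt\sigma,\qquad\Big|\sum_q\gamma_q\Big|\le C\eta\sqrt\sigma.\tag{6}$$

Let $E_q=\max_{|z|\le1}(|f_q'|+|f_q''|)$. Apply Lemma 1 to $ju_qP_q$, and use $(\operatorname{Im}w)^2\le2|w|D(w)$ with the Cauchy–Schwarz inequality. As $\nu$ is the Poisson measure of $1+j\omega_0$,

$$E_q^2\le C\eta_q\int|P_q(j\omega)|\,d\nu=C\eta_q\big(\eta_q+\operatorname{Re}f_q(1-\sigma)\big)\le C\eta_q(\eta_q+A_q+E_q).$$

Call $q$ *strong* if $A_q>\eta_q$, and *weak* otherwise. For strong $q$ we obtain $E_q\le C\sqrt{\eta_qA_q}$. For weak $q$ we obtain $E_q\le C\eta_q$, so

$$|b_q|\le C\eta_q,\qquad|f_q(z)-A_q-b_qz|\le C\eta_q|z|^2\quad\text{for }|z|\le1.\tag{7}$$

*Step 2: links with a nearby null.* For $\sqrt\sigma\le\xi\le1$, (6) and the bound on $F''$ give

$$\sum_qD(f_q(\pm j\xi))\le1-\operatorname{Re}F(\pm j\xi)\le C\eta\xi^2.$$

Adding the two signs and using (7),

$$\sum_{q\text{ weak}}\big(|A_q+jb_q\xi|+|A_q-jb_q\xi|-2A_q\big)\le C\eta\xi^2.$$

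This also holds for $\xi>1$, because $|b_q|\le C\eta_q$. By the triangle inequality, each summand is at least $2(|b_q|\xi-A_q)$ and at least $2\big((A_q^2+\beta_q^2\xi^2)^{1/2}-A_q\big)\ge0$.

Put $r_q=A_q/|b_q|\in[0,\infty]$, with $r_q=0$ if $A_q=0$. The first lower bound, used at $2\xi$, and the second, used at $\sqrt\sigma$, give

$$\sum_{q\text{ weak},\ r_q\le\xi}|b_q|\le C\eta\xi\quad(\xi\ge\sqrt\sigma),\qquad\sum_{q\text{ weak},\ r_q>\sqrt\sigma}\frac{\beta_q^2}{A_q}\le C\eta.\tag{8}$$

*Step 3: the logarithm.* Call $q$ *exceptional* if it is weak and $r_q\le\sqrt\sigma$, and *regular* otherwise. We claim that

$$\sum_{q\text{ regular}}\frac{|b_q|^2}{A_q}\le C\eta\Lambda.\tag{9}$$

Each summand equals $|b_q|/r_q$. It is at most $C\eta_q$ if $q$ is strong, or if $q$ is weak with $r_q\ge1$. The weak indices with $\sqrt\sigma<r_q\le4|\omega_0|$ fall into at most $C\Lambda$ dyadic ranges of $r_q$. By (8), each range contributes at most $C\eta$.

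There remain the weak indices with $\max(\sqrt\sigma,4|\omega_0|)<r_q<1$. This is the only place where the taps need to be real. If $\omega_0=0$, then $\gamma_q=0$. Otherwise, conjugate symmetry gives $|f_q(-2j\omega_0)|=A_q$. By (7), the number

$$w=A_q+2\omega_0\gamma_q-2j\omega_0\beta_q$$

then satisfies $\big||w|-A_q\big|\le C\eta_q\omega_0^2$. Moreover $\operatorname{Re}w>0$, so $D(w)\le2|\omega_0\beta_q|$. In either case,

$$|\gamma_q|\le|\beta_q|+C\eta_q|\omega_0|.$$

Thus either $|b_q|\le4|\beta_q|$, and the second sum in (8) applies, or $|b_q|\le C\eta_q|\omega_0|$, and $|b_q|/r_q\le C\eta_q$. This proves (9).

*Step 4: choice of the nominal delays.* Put $y=\operatorname{Re}z-\lambda$, so that $|y|\le2\rho$. For regular $q$, set

$$\mu_q=-\beta_q/A_q,\qquad I_q=\eta_q+|b_q|^2/A_q.$$

We have $|\mu_q|\le C/\sqrt\sigma$, so $|y\mu_q|\le1$ if $c_0$ is small. We can write $f_q(z)=A_q+e_1+e_2$ with $|e_1|\le C\rho\sqrt{I_qA_q}$ and $|e_2|\le C\rho^2I_q$. Indeed, take $e_2=0$ for strong $q$ and $e_1=b_qz$ for weak $q$.

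Since $D(A+e)\le|e|^2/(2A)$ for $A>0$, we get $|f_q(z)|\le\operatorname{Re}f_q(z)+C\rho^2I_q$. Therefore

$$\begin{aligned}|f_q(z)|e^{y\mu_q}&=|f_q(z)|+A_q(e^{y\mu_q}-1)+(|f_q(z)|-A_q)(e^{y\mu_q}-1)\\&\le\operatorname{Re}f_q(z)-y\beta_q+C\rho^2I_q.\end{aligned}$$

For exceptional $q$, set $\mu_q=0$. By (7), the same inequality holds with the error term $C(\rho|b_q|+\rho^2\eta_q)$.

Sum over $q$, expand $F$ at $0$, and use (8) and (9). The left side of (5) is at most

$$1-\eta\sigma+\lambda\sum_q\beta_q+\rho\Big|\sum_q\gamma_q\Big|+C\eta\big(\rho^2\Lambda+\rho\sqrt\sigma\big).$$

By (6), this is at most $1-\eta\sigma+Cc_0\eta\sigma$, which is at most $1$ for small $c_0$. $\blacksquare$

### Upper bound in Theorem 1

Fix a node $i$. For a walk $\pi=(i_0=i,i_1,\dots,i_n)$, in which loops are allowed, define $\phi_\pi$ by

$$\hat\phi_\pi(s)=(1+s)^{-n-1}\prod_{m=1}^nP_{i_{m-1}i_m}(s).$$

The Neumann series of $\hat{\mathbf\Phi}$ gives $\sum_k|\Phi_{ik}(t)|\le\sum_\pi|\phi_\pi(t)|$. The walk of length $0$ contributes $e^{-t}$. For the other walks, the inversion integral converges absolutely on any vertical line to the right of $-1$.

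*Short times and short walks.* Inverting on $\operatorname{Re}s=\sigma=1/(1+t)$ and using (2),

$$\sum_\pi|\phi_\pi(t)|\le1+C\int\frac{d\omega}{|1+s|(|1+s|-1)}\le1+C\int\frac{d\omega}{\sigma+\omega^2}\le C\sqrt{1+t}.$$

We may therefore assume $t\ge16\theta$. From now on, put

$$\sigma=1/t,\qquad W=\sqrt{\theta t},\qquad n_0=\frac t{4\theta}=\frac{W^2}{4\theta^2}\ge4.$$

Inversion on $\operatorname{Re}s=-1/2$ shows that the walks of a given length $n<n_0$ contribute at most $Ce^{-t/2}(2e^{\theta/2})^n\le Ce^{-t/4}$. Together they contribute at most $C$. We call the remaining walks *long*, and invert their transforms on $\operatorname{Re}s=\sigma$.

*One frequency window.* Fix $\omega_0$, and put

$$s_0=\sigma+j\omega_0,\qquad\rho=\frac{c_0}{W\sqrt{\log(e+W|\omega_0|)}}.$$

Apply Lemma 2 to each row of $\mathbf P(s/\theta)$ at the point $\theta s_0$, and scale back. This gives a real number $\mu_e$ for every edge $e$, such that (5) holds in every row with the present $s_0$ and $\rho$. Define

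$$m_\pi=\sum_{e\in\pi}(1+\mu_e),\qquad w_\pi(z)=\prod_{e\in\pi}|P_e(s_0+z)|e^{\mu_e\operatorname{Re}z}.$$

We claim that, for $|z|\le\rho$ and every interval $I$ of length $1/\rho$,

$$\sum_{\pi:\ m_\pi\in I}w_\pi(z)\le C/\rho.\tag{10}$$

Split each walk at its shortest prefix whose value of $m$ lies in $I$. None of these prefixes extends another, so by (5) with $\lambda=0$ their total weight is at most $1$. Every continuation $\pi'$ has $m_{\pi'}\le1/\rho$. By (5) with $\lambda=\rho$, the continuations of a given prefix have total weight at most

$$e\sum_{\pi'}w_{\pi'}(z)e^{-\rho m_{\pi'}}\le e\sum_{n\ge0}e^{-\rho n}\le C/\rho.$$

This proves (10).

Write $s_0+z=u+j\omega$ with $|z|\le\rho$. Then $|u|\le\sqrt\sigma\le1/2$, so $e^{u-\sigma}/(1+u)\le e^{u^2-\sigma}\le1$. Consequently

$$\frac{e^{\operatorname{Re}z}}{|1+s_0+z|}\le(1+\omega^2/4)^{-1/2}.$$

For a long walk, the holomorphic function $\Gamma_\pi(z)=\hat\phi_\pi(s_0+z)e^{zm_\pi}$ thus satisfies

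$$|\Gamma_\pi(z)|\le\frac{2w_\pi(z)}{1+n_0\omega^2/8}\le\frac{Cw_\pi(z)}{1+(W\omega_0/\theta)^2}.\tag{11}$$

A *window at $\omega_0$* is a smooth function $\chi$ supported in $|\omega-\omega_0|\le\rho/2$, with $|\chi^{(m)}|\le C\rho^{-m}$ for $m\le2$. Two integrations by parts and Cauchy's formula give

$$\Big|\int\chi(\omega)\hat\phi_\pi(\sigma+j\omega)e^{j\omega t}d\omega\Big|\le\frac{C\rho}{1+\rho^2(t-m_\pi)^2}\int_0^{2\pi}|\Gamma_\pi(\rho e^{j\varphi})|\,d\varphi.$$

Sum over the long walks, grouping the values $m_\pi$ into intervals of length $1/\rho$. By (10) and (11), the window contributes at most $C/(1+(W\omega_0/\theta)^2)$.

*All windows.* Take a smooth partition of unity by translates, whose $m$-th member is supported in $|W\omega-m|\le1$. Using a finer partition by translates, split that member into at most $C\sqrt{\log(e+|m|)}$ windows, with centres satisfying $|W\omega_0-m|\le2$. Since $e^{\sigma t}=e$, we conclude that

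$$\|\mathbf\Phi(t)\|\le C+C\sum_{m\in\mathbb Z}\frac{\sqrt{\log(e+|m|)}}{1+m^2/\theta^2}\le C\theta\sqrt{\log\theta}.\qquad\blacksquare$$

### Lower bound in Theorem 1

Since $M(\theta)\ge1$, we may assume that $\theta$ is large. Take $K=c_i=1$, and put

$$h=\theta/2,\qquad R=\varepsilon_0h^2,\qquad J=\lfloor\log_2(\sqrt R/3)\rfloor,$$

where $\varepsilon_0$ is a small absolute constant. These numbers stay fixed while an integer $n$ tends to infinity.

*The filters.* Let $\beta>0$ solve $\beta(1+\beta)=n/h^2$, and define

$$V(s)=\frac{2n}{h^2}(1-\cosh hs),\qquad U(s)=1+\beta(1-e^{-hs}).$$

On the imaginary axis, $0\le V\le4n/h^2$ and $|U|=\sqrt{1+V}$.

A *design* consists of finitely many functions $f_q$ and an affine function $\ell$. Each $f_q$ is either affine with $f_q(0)>0$, or equal to $\sqrt{1+v}$. We require the slack

$$S(v)=\ell(v)-\sum_q|f_q(v)|$$

to be nonnegative on $[0,\infty)$ and zero at $v=0$. A node using this design has one *main* link $P_*$ and the *side* links $P_q$, given by

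$$P_*=e^{-hs}\Big(1-\frac Rn\ell(V)\Big),\qquad P_q=e^{-hs}\frac Rnf_q(V),\tag{12}$$

where $\sqrt{1+V}$ is to be read as $U$. All taps are real, with delays in $\{0,h,2h\}$.

The slope of $\ell$ is nonnegative. In the designs below, the coefficients of $\ell$ are bounded by an absolute constant. Choose $\varepsilon_0$ so that $4\varepsilon_0\ell'\le1/2$. For large $n$, the factor $1-(R/n)\ell(V)$ is then positive on the imaginary axis, and the taps of $P_*$ are nonnegative and symmetric, with sum at most $1$. All DC gains are positive, and the magnitude responses sum to $1-(R/n)S(V)$. Hence a2) and a3) hold at the node.

**Design I** has a single side link, with $f_0(v)=\ell(v)=1+v$. Its slack is zero.

**Design II** depends on a parameter $v_0\in[1,2]$. Let $\kappa=2^{-8}$ and

$$\Delta(v)=\frac{(\sqrt{1+v}-\sqrt{1+v_0})^2}{2\sqrt{1+v_0}}.$$

This function is convex, and $\Delta(v)+\sqrt{1+v}$ is affine. Set

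$$f_m(v)=\kappa2^{-m}(v_0+2^{-m}-v)\qquad(1\le m\le J),$$

$$f_{J+1}(v)=\sqrt{1+v},\qquad f_{J+2}(v)=\tfrac12\big(\Delta(0)+\Delta'(0)v\big),$$

$$\ell=\sum_{m\le J}f_m+(f_{J+1}+\Delta)-f_{J+2}.$$

With $(\cdot)_+$ denoting the positive part, the slack is

$$S=\Delta-2(f_{J+2})_+-2\sum_{m\le J}(-f_m)_+.$$

For $v\le v_0$ the last sum vanishes. Convexity then gives $S\ge0$, with equality at $0$. For $\xi=v-v_0\ge0$ we have $f_{J+2}(v)\le0$, and

$$2\sum_{m\le J}(-f_m)_+\le4\kappa\min(\xi^2,\xi)\le\frac{\xi^2}{8\sqrt3\,(3+\xi)}\le\Delta(v).$$

So this is a design, and

$$0\le S(v)\le\Delta(v)\le(v-v_0)^2.\tag{13}$$

*The network.* Build a tree with a node $o$ at depth $0$. Each node at depth less than $2n$ listens to its children, with one child for each link of its design.

- Nodes at depths $0,\dots,n-1$ use Design I.
- Nodes at depths $n,\dots,2n-1$ use Design II. If the first $n$ links on the path from $o$ include $k_0$ side links, then $v_0$ is the point of $[1,2]$ nearest to $k_0/R-1$.
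- Each node at depth $2n$ is node $0$ of a finite chain, in which every node listens to the next through the link $P=1$.
- The last nodes of all the chains listen to one source node, again through $P=1$.

The source reaches every node, so the network is $\theta$-admissible.

Classify the paths of length $2n$ from $o$ by their side-link counts $\mathbf k=(k_0,\dots,k_{J+2})$. Let $F_{\mathbf k}(s)$ be the sum of $\prod_e\big(P_e(s)/(1+s)\big)$ over the paths in class $\mathbf k$, and let $\psi_{\mathbf k}$ be its inverse transform. Explicitly, $F_{\mathbf k}$ equals $e^{-2nhs}(1+s)^{-2n}$ times one factor for each design, of the form

$$\frac{n!}{(n-k)!}\Big(1-\frac Rn\ell(V)\Big)^{n-k}\prod_q\frac{(Rf_q(V)/n)^{k_q}}{k_q!},\qquad k=\sum_qk_q.\tag{14}$$

Consider the entries of row $o$ of $\mathbf\Phi(t)$ at the $m$-th nodes of the chains in class $\mathbf k$. They sum to $(\psi_{\mathbf k}*p_m)(t)$, where $p_m(u)=e^{-u}u^m/m!$. These entries do not depend on the chain length, which is arbitrary. Therefore

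$$M(\theta)\ge\sum_{\mathbf k}Z_{\mathbf k},\qquad Z_{\mathbf k}=\sum_{m\ge0}|(\psi_{\mathbf k}*p_m)(t)|.\tag{15}$$

We take $t=2n(h+1)+n$.

*A Poisson limit.* Fix $\mathbf k$ and $v\in[1,2]$. Put $\zeta=e^{j\sqrt{v/n}}$ and $s_*=\zeta-1$. Since $\sum_m\zeta^mp_m(u)=e^{s_*u}$,

$$Z_{\mathbf k}\ge\Big|\int_0^t\psi_{\mathbf k}(u)e^{s_*(t-u)}du\Big|=\Big|F_{\mathbf k}(s_*)e^{s_*t}+\frac1{2\pi j}\int_{\operatorname{Re}s=-n^{-1/2}}\frac{F_{\mathbf k}(s)e^{st}}{s-s_*}\,ds\Big|.$$

For large $n$, the following bounds hold on the line of integration:

$$|e^{hs}P_*|\le\cosh(h/\sqrt n),\qquad\Big|\frac{e^s}{1+s}\Big|\le e^{1/n},\qquad|s-s_*|\ge\frac1{2\sqrt n}.$$

The side links are bounded there uniformly in $n$, and the class contains at most $n^{|\mathbf k|}$ paths, where $|\mathbf k|$ is the total count. Keeping two factors $1/(1+s)$ for integrability, we find that the line integral is $O(n^{|\mathbf k|+1/2}e^{-\sqrt n})$, which tends to zero.

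For the residue, we have $|1+s_*|=1$ and

$$n\operatorname{Re}s_*\to-v/2,\qquad V(s_*)\to v,\qquad U(s_*)\to1+j\sqrt v.$$

Hence (14) gives

$$\liminf_{n\to\infty}Z_{\mathbf k}\ge e^{-3v/2}e^{-RS(v)}\,\mathbb P_v(\mathbf k).$$

Here $S$ is the slack of the second design. Under the law $\mathbb P_v$, the count $k_0$ is Poisson with mean $R(1+v)$. Given $k_0$, the other counts $k_q$ are independent and Poisson with means $R|f_q(v)|$.

Neither the network nor $t$ depends on $v$. Fatou's lemma and (15) therefore yield

$$M(\theta)\ge e^{-3}\Sigma,\qquad\Sigma=\sum_{\mathbf k}\sup_{v\in[1,2]}e^{-RS(v)}\mathbb P_v(\mathbf k).$$

*Counting the resolvable frequencies.* The quantity $\Sigma$ is a weighted version of Shtarkov's sum from universal coding [15]. We bound it from below by estimating $v$ from $\mathbf k$.

By Chebyshev's inequality, $|v-v_0|\le3/\sqrt R$ with $\mathbb P_v$-probability at least $2/3$. Condition on such a value of $k_0$. Then $RS(v)\le9$ by (13), and $0\le f_m(v)\le2\kappa4^{-m}$ for $1\le m\le J$. The statistic

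$$\hat v(\mathbf k)=v_0+\frac1J\sum_{m=1}^J\Big(2^{-m}-\frac{2^mk_m}{\kappa R}\Big)$$

thus has conditional mean $v$ and conditional variance at most $2/(\kappa RJ)$. With $w=2/\sqrt{\kappa RJ}$, a second use of Chebyshev's inequality gives

$$\sum_{\mathbf k:\ |\hat v(\mathbf k)-v|\le w}e^{-RS(v)}\mathbb P_v(\mathbf k)\ge e^{-9}/3.$$

Integrate over $v\in[1,2]$. Each $\mathbf k$ is counted on an interval of length at most $2w$, so $2w\Sigma\ge e^{-9}/3$. Hence

$$M(\theta)\ge c\sqrt{RJ}\ge c\,\theta\sqrt{\log\theta}.$$

Finally, let the source listen to $o$ through a flat link of small positive gain. The network becomes strongly connected and remains admissible, while $\mathbf\Phi(t)$ changes arbitrarily little at the chosen time. $\blacksquare$

### Complex taps: proof of Theorem 2

Keep $h=\theta/2$ and $V$ as above. Let $R=h^2/32$, and let $J$ be any positive integer. Define

$$X(s)=\frac{\sqrt n\,\sinh hs}{jh},\qquad f_m(X)=2^m(2^m-X)\quad(1\le m\le J).$$

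On the imaginary axis, $X$ is real and $X^2\le V$. There we have

$$\sum_m|f_m(X)|\le\sum_mf_m(X)+4X^2\le\ell,\qquad\text{where }\ell=\sum_mf_m(X)+4V.$$

Use these expressions in (12). For large $n$, the factor $1-R\ell/n$ is positive on the axis, so a2) and a3) hold. Build the same network with a single stage of depth $n$. It is acyclic and has one source, so all estimates converge to the datum of the source.

The outer taps of $P_*$ are the conjugate numbers $1/8\pm jO(n^{-1/2})$. Hence $|e^{hs}P_*|\le1+O(1/n)$ on $\operatorname{Re}s=-n^{-1/2}$, and the contour argument still applies. Take $t=n(h+1)+n$ and $\zeta=e^{j\xi/\sqrt n}$ with $\xi\in[0,1]$. Then $X(s_*)\to\xi$ and $V(s_*)\to\xi^2$. The supremum of the overshoot is therefore at least

$$e^{-1-4R}\sum_{\mathbf k}\sup_{\xi\in[0,1]}\mathbb P_\xi(\mathbf k),$$

where the $k_m$ are independent and Poisson with means $Rf_m(\xi)$.

The statistic $J^{-1}\sum_m\big(2^m-k_m/(2^mR)\big)$ has mean $\xi$ and variance at most $1/(RJ)$. As before, the last sum is at least $c\sqrt{RJ}$. Since $J$ is arbitrary, the overshoot is unbounded. Restricting the data to be real loses at most a factor $2$. $\blacksquare$

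### Block fading: proof of Theorem 3

*Part (a).* Take the nodes $1,2,3$ and two further sets $\mathcal A$ and $\mathcal B$ of $\lceil3T\rceil$ nodes each. All links other than those in (4) have $P=1$. The following two networks alternate, starting with the first.

1. Nodes $1,2,3$ are connected as in (4). The set $\mathcal A$ forms a chain fed by node $1$. Every node of $\mathcal B$ listens to the last node of that chain.
2. Node $1$ listens to nobody, and node $3$ listens to node $1$. The set $\mathcal B$ forms a chain fed by node $1$. Node $2$ and every node of $\mathcal A$ listen to the last node of that chain.

Both networks are $16$-admissible. Up to powers of $s+1$, their characteristic functions are that of (4) and $s$, respectively. So both have the rate $r_0$ of Section 4.

During a block, the state of the last node of a chain is a convex combination of the initial states in the chain and of past states of node $1$. The total weight of the latter is at most the probability that a Poisson variable of mean $T$ reaches $3T$. This is $o(1)$ as $T\to\infty$.

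Fix a small $\varepsilon>0$. For $\alpha>\beta$, call a configuration *$(\alpha,\beta)$-prepared* if, after the affine change of values that sends $(\alpha,\beta)$ to $(1,0)$:

- over the last $16$ time units, nodes $1,2,3$ are within $\varepsilon$ of $1,0,1$, respectively;
- the states in $\mathcal A$ are within $\varepsilon$ of $0$, and those in $\mathcal B$ lie in $[-2,2]$.

Start from a $(1,0)$-prepared configuration. The errors below are uniform over such configurations.

In the first block, nodes $1,2,3$ stay bounded and converge exponentially to some $\alpha'$ with $|\alpha'-1.06|\le C\varepsilon$, by Section 4. The states in $\mathcal A$ stay bounded, and the last of them stays within $\varepsilon+o(1)$ of $0$. All nodes of $\mathcal B$ have the same input. They therefore end at $\beta'+o(1)$, for a common $\beta'$ with $|\beta'|\le\varepsilon+o(1)$.

In the second block, nodes $1$ and $3$ stay at $\alpha'+o(1)$, and the last node of $\mathcal B$ stays at $\beta'+o(1)$. Hence node $2$ and all of $\mathcal A$ are at $\beta'+o(1)$ during the last $16$ time units. The states in $\mathcal B$ lie between $\beta'-o(1)$ and $\alpha'+o(1)$.

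For small $\varepsilon$ and large $T$, the final configuration is $(\alpha',\beta')$-prepared, with $\alpha'-\beta'\ge1.05$. The dynamics commute with affine changes of values, so the gap grows by a factor of at least $1.05$ in every period. At the start of each period $\dot x_2=x_1-x_2$, which is therefore unbounded.

*Part (b).* Here constants may depend on $\theta$, $L$ and $r$, and we may assume $r\le1/2$ and $\theta\ge2$. For a given block, the function

$$q(s)=\frac{s+1}s\det\Big(\mathbf I-\frac{\mathbf P(s)}{s+1}\Big)$$

is holomorphic and has no zeros in $\operatorname{Re}s>-r$. By (2), and the maximum principle near $0$, we have $|q|\le e^{CN}$ there. Also $|q(1)|\ge2^{-N}$, because $\|\mathbf P(1)\|\le1$. Harnack's inequality for $CN-\log|q|$ then gives $|q|\ge e^{-CN}$ on any fixed compact subset of the half-plane.

On such a set, the cofactors of $(s+1)\mathbf I-\mathbf P(s)$ are at most $e^{CN}$ by Hadamard's inequality. For large $|s|$ in the half-plane, the Neumann series gives $\|\hat{\mathbf\Phi}(s)-\mathbf I/(s+1)\|\le C|s|^{-2}$. Moving the inversion contour to $\operatorname{Re}s=-r/2$, we obtain

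$$\|\mathbf\Phi(t)-\mathbf\Pi\|\le e^{CN-rt/2},\tag{16}$$

where $\mathbf\Pi$ is the residue at $0$. Since $(\mathbf I-\mathbf P(0))\mathbf\Pi=\mathbf 0$ and the graph is QSC, the rows of $\mathbf\Pi$ are equal.

Let $\Omega_m$ be the difference between the largest and the smallest state over the $\theta$ time units preceding block $m$. Subtract a constant from all states, and apply (3), (16) and Theorem 1. For $T\ge2\theta$,

$$\Omega_{m+1}\le e^{CN-rT/2}\,\Omega_m+CT\|\mathbf g\|.$$

Throughout block $m$ we also have $\|\dot{\mathbf x}\|\le C(\Omega_m+T\|\mathbf g\|)$. If $T\ge C_*N$ with $C_*$ large, the coefficient of $\Omega_m$ in the recursion is at most $1/2$, and both assertions follow. $\blacksquare$

## References

[1] G. Scutari and S. Barbarossa, "Distributed Consensus over Wireless Sensor Networks Affected by Multipath Fading," *IEEE Trans. Signal Processing*, vol. 56, 2008; arXiv:0804.0506.

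[2] G. Scutari, S. Barbarossa, and L. Pescosolido, "Distributed Decision Through Self-Synchronizing Sensor Networks in the Presence of Propagation Delays and Asymmetric Channels," *IEEE Trans. Signal Processing*, vol. 56, pp. 1667–1684, 2008.

[3] D. J. Lee and M. W. Spong, "Agreement with Non-uniform Information Delays," *Proc. American Control Conference*, 2006.

[4] L. Moreau, "Stability of Continuous-Time Distributed Consensus Algorithms," arXiv:math/0409010, 2004.

[5] A. V. Proskurnikov and G. Calafiore, "New Results on Delay Robustness of Consensus Algorithms," arXiv:2009.02714, 2020.

[6] B. Besselink and S. Knorn, "Scalable Input-to-State Stability for Performance Analysis of Large-Scale Networks," *IEEE Control Systems Letters*, vol. 2, 2018.

[7] S. Xie, G. Russo, and R. H. Middleton, "Scalability in Nonlinear Network Systems Affected by Delays and Disturbances," arXiv:2006.07422, 2020.

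[8] V. Thomée, "Stability of Difference Schemes in the Maximum-Norm," *J. Differential Equations*, vol. 1, 1965.

[9] P. Diaconis and L. Saloff-Coste, "Convolution Powers of Complex Functions on $\mathbb Z$," arXiv:1205.6490, 2012.

[10] J.-F. Coulombel and G. Faye, "Generalized Gaussian Bounds for Discrete Convolution Powers," arXiv:2012.09437, 2020.

[11] A. Hood and D. Bindel, "Pseudospectral Bounds on Transient Growth for Higher Order and Constant Delay Differential Equations," arXiv:1611.05130, 2016.

[12] C. Lubich and O. Nevanlinna, "On Resolvent Conditions and Stability Estimates," *BIT*, vol. 31, 1991.

[13] D. Liberzon, *Switching in Systems and Control*, Birkhäuser, 2003.

[14] J. Globevnik, "On Complex Strict and Uniform Convexity," *Proc. Amer. Math. Soc.*, vol. 47, 1975.

[15] Yu. M. Shtarkov, "Universal Sequential Coding of Single Messages," *Problems of Information Transmission*, vol. 23, 1987.
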